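\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{One Schedule Cannot Give Both Rates: A Sharp Trade-Off for Prescheduled Block-Coordinate Primal-Dual Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran-Dinh and Liu solve linearly constrained convex programs with $n$ blocks by a randomized primal-dual method that has two parameter rules.
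After $k$ iterations, the first rule gives error $O(n/k)$.
The second gives $O(n^2/k^2)$ under strong convexity and needs the modulus $\mu$.
We determine how far these guarantees can be combined by a \emph{prescheduled} method, one whose block order, step sizes and linear combinations are fixed in advance, possibly at random.
For $n\ge2$ and problems with normalized data and saddle points, the worst-case Lagrangian gaps of any such method on convex and on strongly convex problems have product $\Omega(n^2/k^2)$.
So a method with the first rate gains no order from strong convexity, and a method with the second has no uniform rate on convex problems.
The bound is attained: for each $s\in[1,2]$, one schedule that does not use $\mu$ has error $O((n/k)^{2-s})$ on convex problems and $O((n/k)^s)$ for every fixed $\mu>0$.
At $s=2$, the best constant grows like $\mu^{-2}$, up to logarithmic factors, instead of $\mu^{-1}$.
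Both rates can be had together if the coupling term is Lipschitz, or if the multipliers of an equality constraint are clipped using a known bound.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
F^\star:=\min_{x\in\R^p,\,w\in\R^m}\Big\{F(x,w):=h(x)+\sum_{i=1}^nf_i(x_i)+g(w)\quad\text{s.t.}\quad Kx+Bw=b\Big\}.\tag{P}
\end{equation}
Here $b\in\R^d$, the functions $f_i:\R^{p_i}\to\R\cup\{+\infty\}$ and $g$ are proper, closed and convex, and $h$ is convex and smooth. Put $f(x):=\sum_if_i(x_i)$.
The method of Tran-Dinh and Liu \cite{TL} updates one random block $x_i$ per iteration.
Its last primal iterate has error $O(n/k)$ under one parameter rule \cite[Theorem 3.1]{TL}, and $O(n^2/k^2)$ under a second rule if $f$ or $h$ is strongly convex \cite[Theorem 3.2]{TL}.

\medskip\noindent\textbf{Motivation.}
A stated feature of \cite{TL} is that a single algorithm treats both cases, with parameters that follow explicit formulas.
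The user must still decide which case holds, and in the second case must supply a modulus.
The natural improvement would be one rule that always gives $O(n/k)$ and speeds up to $O(n^2/k^2)$ when the problem happens to be strongly convex.
Lower bounds for the two classes taken separately do not exclude this.
We show that no such rule exists, for that algorithm or for any other prescheduled method, and we identify what can be achieved instead.

\medskip\noindent\textbf{Related work.}
Separate rules for the two cases also appear in the primal-dual hybrid gradient method (PDHG) \cite{CP}, its stochastic version \cite{CERS}, and non-stationary methods \cite{TZ}.
Ouyang and Xu \cite{OX} showed that the orders $1/k$ and $1/k^2$ are optimal on their respective classes.
Lower bounds that depend on the number of blocks are known for finite sums \cite{AS2,WS} and for linearly convergent block methods \cite{LG}.

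The closest work is by Arjevani and Shamir \cite{AS1}.
They introduced oblivious methods for smooth unconstrained minimization and showed that, without the modulus, such methods cannot attain the accelerated linear rate.
We borrow their idea of treating an iterate as a polynomial in a parameter of the problem \cite{AS1,AS2}.
Our product inequality resembles the superefficiency bounds of statistics \cite{BL}.
Carmon and Hinder \cite{CH} study a different price of adaptivity, caused by noise.
Methods that estimate the modulus during the run, such as the parameter-free augmented Lagrangian methods of \cite{SGW}, lie outside our model.

Our upper bounds use the accelerated coordinate method of Fercoq and Richt\'arik \cite{FR} inside a continuation loop.
Continuation in a smoothing parameter is well known \cite{AH,TAFC}.
The idea of passing through all scales in order to adapt to an unknown modulus appears for subgradient methods in Juditsky and Nesterov \cite{JN}.

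\medskip\noindent\textbf{Contribution.}
Let $T:=k/n$. Let $e(\mu)$ be the worst expected Lagrangian gap of a method over the normalized $\mu$-strongly convex problems of Section~\ref{sec:back}, where $0\le\mu\le1$. The benchmark for a method that knows $\mu$ is
\[
\eps(\mu):=\min\Big\{\frac1T,\ \frac1{\mu T^2}\Big\},\qquad \eps(0):=\frac1T .
\]
\begin{itemize}
\item[(a)] For $n\ge2$ and $k\ge n$, every prescheduled method satisfies $e(\nu)e(\mu)\ge c\,\eps(\nu)^2$ for all $\nu\le\mu$, with $c$ absolute.
Consequently its whole error profile is at least a constant times $1/\rho+\rho\,\eps(\mu)^2$, for a single number $\rho\in[T,T^2]$.
\item[(b)] For each such $\rho$, and $T$ above an absolute constant, a prescheduled method attains this profile for all $\mu$ at once, up to a logarithmic factor.
The factor is absent at $\mu=0$ and is bounded in $k$ for each fixed $\mu>0$.
Taking $\rho=T^2$ gives the rate $O(n^2/k^2)$ for \eqref{eq:P} without knowledge of $\mu$.
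\item[(c)] If $B=-I$ and $g$ is Lipschitz, the same schedule gives both $O(n/k)$ and $O(n^2/k^2)$.
For the constraint $Kx=b$, clipping the multipliers has the same effect, provided a bound on an optimal multiplier is known.
\end{itemize}

\noindent\textbf{Comparison.}
The primal-dual lower bounds in \cite{LG,OX} concern one class at a time and use a dimension that grows with the accuracy.
Ours links two classes and needs only two constraints, at the cost of applying to prescheduled methods only.
In \cite{AS1}, ignorance of the modulus changes the dependence on the condition number. Here it forces a trade between the exponents of $k$.
Our hard problems have $K_i=I$, so exact block minimization and preconditioning by $K$ do not help.
The case $\nu=\mu$ of (a) shows that the powers of $n$ in \cite{TL} are optimal among prescheduled methods; optimality is justified there only for $n=1$.

\medskip\noindent\textbf{Content.}
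Section~\ref{sec:back} defines the problems and the methods.
Section~\ref{sec:main} states the lower bound, the matching algorithm and two special cases.
Section~\ref{sec:proofs} contains the proofs.

\section{Assumptions and Background}\label{sec:back}

\subsection{Notation}
Norms are Euclidean, $K_i$ is the $i$-th column block of $K$, and $\delta_S$ is the indicator of a set $S$.
The proximal map is $\prox_{\gamma f}(z):=\arg\min_x\{f(x)+\frac1{2\gamma}\norm{x-z}^2\}$.
The letter $C$ denotes an absolute constant that may change from line to line.
The residual and the Lagrangian are
\[
r(x,w):=Kx+Bw-b,\qquad \Lc(x,w,y):=F(x,w)+\ip{y,r(x,w)}.
\]
For $\rho>0$ define
\begin{equation}\label{eq:pen}
\varphi_\rho(x):=h(x)+\min_w\Big\{g(w)+\frac\rho2\norm{r(x,w)}^2\Big\},\qquad P_\rho:=f+\varphi_\rho .
\end{equation}
As in \cite{TL}, we suppose that this minimization over $w$ can be solved, and write $w_\rho(x)$ for a solution.

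\subsection{Problem classes and the error measure}

\begin{assumption}[The class $\Cc(\mu)$, $0\le\mu\le1$]\label{as:A}
For every $i$, $\norm{K_i}\le1$ and $\nabla_ih$ is $1$-Lipschitz in $x_i$.
The function $f+h-\frac\mu2\norm{\cdot}^2$ is convex.
The Lagrangian has a saddle point $(x^\star,w^\star,y^\star)$, and
\[
\norm{x^\star}\le1,\qquad \norm{y^\star}\le1,\qquad P_1(0)-F^\star\le1 .
\]
\end{assumption}
The last inequality bounds the initial gap at the starting point $0$; the constants in \cite{TL} contain a similar term.
Note that $\Cc(\mu)\subset\Cc(\nu)$ when $\nu\le\mu$.
For a method with output $(x,w)$, put
\[
e(\mu):=\sup_{\Cc(\mu)}\ \E\big[\Lc(x,w,y^\star)-F^\star\big].
\]
The quantity in brackets is nonnegative. Its expectation is at most
\[
\big|\E[F(x,w)-F^\star]\big|+\big(\E\norm{r(x,w)}^2\big)^{1/2},
\]
which combines the two primal criteria of \cite{TL}.
It is also at most the primal-dual expected gap of \cite{TL} over any set containing the saddle point, because $\Lc(x^\star,w^\star,y)=F^\star$ for all $y$.
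A lower bound on $e(\mu)$ therefore applies to both of these measures.

\subsection{Prescheduled methods}

\begin{definition}\label{def:pre}
A \emph{prescheduled method with budget $k$} is a random finite list of instructions.
It starts from $b$ and zero vectors. Each instruction produces a new vector from earlier ones in one of the following ways:
\begin{enumerate}
\item a linear combination, with scalar coefficients, of vectors in the same space;
\item a product with $K_i$, $K_i^\top$, $B$ or $B^\top$, or a partial gradient $\nabla_ih$;
\item a solution of $\min_w\{g(w)+\frac\rho2\norm{Bw-v}^2\}$, with $\rho>0$;
\item a proximal step $\prox_{\gamma f_i}$, with $\gamma>0$.
\end{enumerate}
The list designates some of these vectors as the output $(x,w)$.
Its distribution, including all scalars and block indices, may depend on $n$, $k$, $K$ and $B$, but not on $f$, $g$, $h$ or $b$.
The expected number of instructions of type 4 is at most $k$. The other instructions are free.
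\end{definition}

The first $k$ iterations of Algorithm~1 in \cite{TL}, started at zero, form such a method for any sampling probabilities and any parameter sequences fixed in advance.
So do PDHG and its stochastic and accelerated versions, with any fixed steps, momentum, averaging or restart times.
A proximal step on all of $f$ counts $n$ times.

\section{The Trade-Off and a Method That Attains It}\label{sec:main}

\subsection{The lower bound}

\noindent\textbf{Main idea.}
A method that is very accurate on strongly convex problems must be willing to remove a small infeasibility by moving an expensive variable.
Suppose that a second variable could remove it at no cost, but is coupled to the constraint only through a small angle $\alpha$.
At $\alpha=0$, the method cannot tell whether the second variable is free or strongly convex.
Its output is a trigonometric polynomial in $\alpha$ of degree $O(T)$, so it cannot switch to the free variable within an angle much smaller than $1/T$.

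\begin{theorem}\label{th:lower}
Let $n\ge2$ and $k\ge n$. Every prescheduled method with budget $k$ satisfies
\begin{equation}\label{eq:lower}
e(\nu)\,e(\mu)\ \ge\ 2^{-29}\,\eps(\nu)^2\qquad\text{for all }0\le\nu\le\mu\le1 .
\end{equation}
This remains true if the suprema are restricted to problems with $d=p_i=2$, $K_i=I$, $h=0$ and no variable $w$.
\end{theorem}

In words, beating the benchmark of a weaker class by some factor on a stronger class costs that same factor on the weaker class.

\begin{corollary}\label{co:lower}
Under the hypotheses of Theorem~\ref{th:lower}, the following hold with $c=2^{-30}$.
\begin{itemize}
\item[(i)] If $e(0)\le C_0/T$, then $e(\mu)\ge c/(C_0T)$ for every $\mu\in[0,1]$.
\item[(ii)] If $e(1)\le C_1/T^2$, then $e(0)\ge c/C_1$, and $e(\mu)\ge c/(C_1\mu^2T^2)$ for $1/T\le\mu\le1$.
\item[(iii)] There is $\rho\in[T,T^2]$ such that $e(\mu)\ge c\,\big(1/\rho+\rho\,\eps(\mu)^2\big)$ for every $\mu\in[0,1]$.
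\end{itemize}
\end{corollary}

\begin{remark}
The hard problems depend on $k$, as is usual for worst-case bounds.
They satisfy the assumptions of \cite{TL}, the point $0$ minimizes their objective, and $\norm b\le1$.
Thus the initial-gap terms in the bounds of \cite{TL} are $O(1)$ on them.
Since $K_i=I$, minimizing an augmented Lagrangian exactly over one block is a proximal step, and resolvents of $KK^\top$ or $K^\top K$ reduce to instructions of types 1 and 2.
The theorem therefore also covers the alternating direction method of multipliers with any prescheduled penalties.
\end{remark}

\subsection{The matching algorithm}

We minimize the penalty functions $P_\rho$ in stages, doubling the penalty from about $T$ up to a chosen final value.
The first and last stages each receive a fixed fraction of the budget, and the stages between them receive less.
Early stages exploit whatever strong convexity is present.
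Later stages may be too stiff to exploit it, but they keep the iterate close to $x^\star$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm A} (input: budget $k$ and final penalty $\rho\in[T,T^2]$)

\smallskip
Set $J:=\lfloor\log_2(\rho/T)\rfloor$ and $\bar x^0:=0$. For $0\le j\le J$ set
\[
\rho_j:=2^{j-J}\rho,\qquad T_j:=\frac{T}{(1+\min\{j,J-j\})^2},\qquad m_j:=\lfloor nT_j/4\rfloor .
\]
Define $\tau_0:=1/n$, and $\tau_l\in(0,1)$ by $\tau_l^2=(1-\tau_l)\tau_{l-1}^2$.

\smallskip
\textbf{For} $j=0,\dots,J$: set $x^0:=z^0:=\bar x^j$, and for $l=0,\dots,m_j-1$ do
\begin{enumerate}
\item Put $\hat x:=(1-\tau_l)x^l+\tau_lz^l$ and $\hat y:=\rho_j\,r(\hat x,w_{\rho_j}(\hat x))$.
\item Draw $i$ uniformly from $\{1,\dots,n\}$. With $\gamma:=1/(2n\rho_j\tau_l)$, put
\[
z^{l+1}_i:=\prox_{\gamma f_i}\big(z^l_i-\gamma(\nabla_ih(\hat x)+K_i^\top\hat y)\big),
\]
and leave the other blocks of $z^l$ unchanged.
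\item Put $x^{l+1}:=\hat x+n\tau_l(z^{l+1}-z^l)$.
\end{enumerate}
At the end of the stage set $\bar x^{j+1}:=x^{m_j}$.

\smallskip
\textbf{Output} $x:=\bar x^{J+1}$ and $w:=w_\rho(x)$.
\end{minipage}}
\end{center}

\noindent\textbf{Cost.}
An iteration uses one block proximal step, one partial gradient and one $w$-subproblem, as in \cite{TL}.
Since $\sum_jT_j\le\pi^2T/3<4T$, there are at most $k$ iterations.
Hence Algorithm A is a prescheduled method with budget $k$.

\begin{theorem}\label{th:upper}
Let $n\ge1$, $T\ge2^{16}$ and $\rho\in[T,T^2]$. For $\mu\in(0,1]$ put
\[
\ell:=\log\Big(2+\frac{\rho}{\mu T^2}\Big),\qquad \tilde\eps(\mu):=\min\Big\{\frac1T,\ \frac{\ell^2}{\mu T^2}\Big\},
\]
and put $\tilde\eps(0):=1/T$. For every $\mu\in[0,1]$ and every problem in $\Cc(\mu)$, the output of Algorithm A satisfies
\begin{align}
\E\big[\Lc(x,w,y^\star)-F^\star\big]+\E\big|F(x,w)-F^\star\big|&\le C\Big(\frac1\rho+\rho\,\tilde\eps(\mu)^2\Big),\label{eq:up1}\\
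\big(\E\norm{r(x,w)}^2\big)^{1/2}+\frac1T\big(\E\norm{x-x^\star}^2\big)^{1/2}&\le C\Big(\frac1\rho+\tilde\eps(\mu)\Big).\label{eq:up2}
\end{align}
\end{theorem}

Bound \eqref{eq:up1} matches Corollary~\ref{co:lower}(iii) within a factor $O(\ell^4)$, and $\ell\le\log(2+1/\mu)$.
If $\mu$ is known, the choice $\rho=1/\eps(\mu)$ gives error $O(\eps(\mu))$, which justifies the benchmark.
With $\rho=T^2$, \eqref{eq:up2} shows that feasibility adapts to every $\mu$ at a logarithmic cost. The polynomial loss falls on the objective.

\begin{corollary}\label{co:exp}
Let $n\ge2$, $s\in[1,2]$ and $k\to\infty$.
A family of prescheduled methods with $e(\mu)=O(T^{-s})$ for some $\mu\in(0,1]$ has $e(0)=\Omega(T^{s-2})$.
Algorithm A with $\rho=T^s$ has $e(0)=O(T^{s-2})$ and $e(\mu)=O(T^{-s})$ for every fixed $\mu\in(0,1]$.
For $s=2$ it has $e(\mu)\le C\log^4(2+1/\mu)/(\mu^2T^2)$.
\end{corollary}

\begin{remark}
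The budget need not be known in advance.
Running Algorithm A with doubling budgets, and reporting the last completed run, changes the bounds of Corollary~\ref{co:exp} only by constants.
\end{remark}

\subsection{Two special cases without a trade-off}

\noindent\textbf{Composite minimization.}
If $B=-I$, then \eqref{eq:P} is the problem of minimizing $\Psi(x):=f(x)+h(x)+g(Kx-b)$.
The support vector machine and least absolute deviation models in \cite{TL} have this form with a Lipschitz $g$.

\begin{theorem}\label{th:comp}
Let $T\ge2^{16}$. Consider a problem in $\Cc(\mu)$ with $B=-I$ and $g$ finite and $M_g$-Lipschitz. Algorithm A with $\rho=T^2$ satisfies
\[
\E\Psi(x)-F^\star\le C(1+M_g^2)\min\Big\{\frac1T,\ \frac{\log^4(2+1/\mu)}{\mu T^2}\Big\},
\]
where the minimum is $1/T$ if $\mu=0$.
\end{theorem}

\noindent\textbf{Equality constraints with clipped multipliers.}
Now suppose that $w$ is absent, so that the constraint is $Kx=b$, as in the hard problems of Theorem~\ref{th:lower}.
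In Step~1, let $\hat y$ be the projection of $\rho_j(K\hat x-b)$ onto the ball of radius $2$. We call the result the \emph{clipped method}.

\begin{corollary}\label{co:clip}
Let $T\ge2^{16}$ and $\rho=T^2$. On every problem in $\Cc(\mu)$ without $w$, the clipped method satisfies
\[
\E|F(x)-F^\star|+\E\norm{Kx-b}\le C\min\Big\{\frac1T,\ \frac{\log^4(2+1/\mu)}{\mu T^2}\Big\}.
\]
\end{corollary}

The projection is nonlinear and uses the bound $\norm{y^\star}\le1$, so Definition~\ref{def:pre} does not apply.
On these problems, this one operation lowers the best product $e(0)e(1)$ from order $T^{-2}$ to $O(T^{-3})$.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminary result}

We use M.~Riesz's interpolation formula \cite[Chapter 4]{DL}.
For a real trigonometric polynomial $Q$ of degree at most $M$,
\[
Q'(0)=\frac1{4M}\sum_{j=1}^{2M}\frac{(-1)^{j+1}Q(\alpha_j)}{\sin^2(\alpha_j/2)},\qquad \alpha_j:=\frac{(2j-1)\pi}{2M}.
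\]
Taking $Q(\alpha)=\sin M\alpha$ shows that the numbers $\omega_j:=1/(4M^2\sin^2(\alpha_j/2))$ sum to one.
Now let $q$ be a trigonometric polynomial of degree at most $M-1$, and take $Q(\alpha)=q(\alpha)\sin\alpha$. We obtain
\begin{equation}\label{eq:riesz}
\sum_{j=1}^{2M}\omega_j\,|q(\alpha_j)\sin\alpha_j|\ge\frac{|q(0)|}M .
\end{equation}
Each node is at distance at least $\pi/(2M)$ from $\pi\mathbb Z$, so $|\sin\alpha_j|\ge1/M$.
The nodes and weights do not depend on $q$, which is what lets us treat randomized methods.

\subsection{The hard problems}

Take $d=p_i=2$, $K_i=I$, $h=0$, $B=0$ and $g=\delta_{\{0\}}$, and omit $w$.
These choices fix the distribution of the instruction list.
Some block receives at most $T$ proximal steps in expectation. Relabel it as block~$2$, and let $N$ be the number of its proximal steps.

For $\lambda\ge1$, $\nu\in[0,1]$ and $\alpha,\xi\in\R$, define the problem $H(\lambda,\nu,\alpha,\xi)$ by
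\[
f_1(s,v):=\frac\nu2s^2+\frac\lambda2v^2,\qquad
f_2:=\frac\nu2\norm{\cdot}^2+\delta_{\R(\cos\alpha,\sin\alpha)},\qquad
f_i:=\delta_{\{0\}}\ \ (i\ge3),
\]
with the constraint $\sum_ix_i=b:=(0,\xi)$.
Its objective is $\nu$-strongly convex and nonnegative.
If $|\xi|\le1$, then $P_1(0)-F^\star\le\xi^2/2\le1$.

At a saddle point, the Lagrangian gap is the sum of the nonnegative terms $f_i(x_i)-f_i(x_i^\star)+\ip{y^\star,x_i-x_i^\star}$.
Write $v$ and $v^\star$ for the second coordinates of $x_1$ and $x_1^\star$. Keeping only the term $i=1$ gives
\begin{equation}\label{eq:gapv}
\Lc(x,y^\star)-F^\star\ge\frac\lambda2(v-v^\star)^2 .
\end{equation}

\begin{lemma}\label{le:poly}
Fix a realization of the instruction list and fix $\lambda$.
On $H(\lambda,\nu,\alpha,\xi)$ the output has $v=\xi\,q_\nu(\alpha)$, where $q_\nu$ is a trigonometric polynomial of degree at most $2N$ that does not depend on $\xi$.
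The value $q_\nu(0)$ does not depend on $\nu$.
\end{lemma}

\begin{proof}
The proximal maps are linear. They vanish for $i\ge3$, and
\[
\prox_{\gamma f_1}=\begin{pmatrix}\frac1{1+\gamma\nu}&0\\0&\frac1{1+\gamma\lambda}\end{pmatrix},\qquad
\prox_{\gamma f_2}=\frac1{2(1+\gamma\nu)}\begin{pmatrix}1+\cos2\alpha&\sin2\alpha\\\sin2\alpha&1-\cos2\alpha\end{pmatrix}.
\]
Only the second map involves $\alpha$, and each use of it raises the degree by at most two.
The first claim follows by induction along the list.
If $\alpha=0$, the same induction shows that every computed vector lies on the second coordinate axis.
On that axis $\prox_{\gamma f_2}$ is zero and $\prox_{\gamma f_1}$ multiplies by $1/(1+\gamma\lambda)$. Neither involves $\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{co:lower}}

All suprema below may be read as restricted to the problems named in the theorem. Put
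\[
M:=2\lfloor4T\rfloor+1\le9T,\qquad \Delta:=\min\Big\{\frac1M,\ \frac1{\nu M^2}\Big\}\ge\frac{\eps(\nu)}{81}.
\]
We first prove the implication
\begin{equation}\label{eq:claim}
e(\mu)\le\eta\ \text{ and }\ 0<\eta\le\Delta/256\quad\Longrightarrow\quad e(\nu)\ge2^{-15}\Delta^2/\eta .
\end{equation}
Set $\lambda:=1/(32\eta)$. Then $\lambda\ge8/\Delta\ge\max\{1,8\nu M^2\}$.

\medskip\noindent\emph{Step 1: the method uses the expensive variable.}
The problem $H(\lambda,\mu,0,1/\lambda)$ has the saddle point $x_1^\star=(0,1/\lambda)$, $x_i^\star=0$ for $i\ge2$, and $y^\star=(0,-1)$.
It belongs to $\Cc(\mu)$. By \eqref{eq:gapv} and Lemma~\ref{le:poly},
\[
\E\,(1-q_\nu(0))^2=\E\,(1-q_\mu(0))^2\le2\lambda\eta=\frac1{16}.
\]
Markov's inequality shows that $q_\nu(0)<1/2$ has probability at most $1/4$.
It also shows that $N>\lfloor4T\rfloor$ has probability at most $1/4$.
Hence the event
\[
\mathcal G:=\{q_\nu(0)\ge1/2\ \text{ and }\ 2N\le M-1\}
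\]
has probability at least $1/2$.

\medskip\noindent\emph{Step 2: problems on which it should not.}
Let $\zeta:=\min\{1/2,\,1/(3\nu M)\}$. For a node $\alpha=\alpha_j$ put
\[
\sigma:=\sin\alpha,\qquad \kappa:=\frac{\nu(1+\cos^2\alpha)}{\lambda\sigma^2},\qquad \xi:=\zeta\sigma(1+\kappa).
\]
Since $|\sigma|\ge1/M$ and $\lambda\ge8\nu M^2$,
\begin{equation}\label{eq:kappa}
|\sigma|\kappa\le\frac{2\nu M}\lambda\le\frac1{4M}.
\end{equation}
The problem $H_j:=H(\lambda,\nu,\alpha,\xi)$ has the saddle point
\[
x_1^\star=\zeta(-\cos\alpha,\ \sigma\kappa),\qquad x_2^\star=\zeta(\cos\alpha,\ \sigma),\qquad y^\star=\zeta(\nu\cos\alpha,\ -\lambda\sigma\kappa),
\]
with the other blocks zero.
Indeed, $x_1^\star+x_2^\star=b$ and $\nabla f_1(x_1^\star)+y^\star=0$. For block~$2$,
\[
\ip{\nu x_2^\star+y^\star,(\cos\alpha,\sigma)}=\zeta\big(\nu+\nu\cos^2\alpha-\lambda\sigma^2\kappa\big)=0 .
\]
By \eqref{eq:kappa}, we have $\norm{x^\star}^2\le\zeta^2(2+1/16)\le1$, $\norm{y^\star}\le3\nu M\zeta\le1$ and $|\xi|\le5\zeta/4\le1$.
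So $H_j\in\Cc(\nu)$.

\medskip\noindent\emph{Step 3: averaging over the nodes.}
On $H_j$, Lemma~\ref{le:poly} and \eqref{eq:kappa} give
\[
|v-v^\star|=\zeta|\sigma|\,\big|(1+\kappa)q_\nu(\alpha_j)-\kappa\big|\ge\zeta\Big(|q_\nu(\alpha_j)\sin\alpha_j|-\frac1{4M}\Big).
\]
On the event $\mathcal G$, inequality \eqref{eq:riesz} shows that the $\omega$-average of the right side is at least $\zeta/(4M)$.
Apply Jensen's inequality and \eqref{eq:gapv}, and take expectations. Since $\zeta/M\ge\Delta/3$,
\[
e(\nu)\ge\frac12\cdot\frac\lambda2\cdot\frac{\zeta^2}{16M^2}\ge\frac{\lambda\Delta^2}{576}\ge\frac{2^{-15}\Delta^2}{\eta}.
\]
This proves \eqref{eq:claim}.

\medskip
Taking $\nu=\mu$ and $\eta\downarrow0$ in \eqref{eq:claim} rules out $e(\mu)=0$.
If $e(\mu)\le\Delta/256$, take $\eta=e(\mu)$. Otherwise $e(\nu)\ge e(\mu)>\Delta/256$.
In both cases $e(\nu)e(\mu)\ge2^{-16}\Delta^2\ge2^{-29}\eps(\nu)^2$, which is \eqref{eq:lower}.

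Parts (i) and (ii) of Corollary~\ref{co:lower} are special cases of \eqref{eq:lower}.
For (iii), let $\rho$ be the point of $[T,T^2]$ nearest to $1/e(1)$.
If $1/e(1)<T$, then $\rho=T$ and $e(\mu)\ge e(1)>1/\rho\ge\rho\,\eps(\mu)^2$.
Otherwise $\rho\le1/e(1)$, and \eqref{eq:lower} gives $e(\mu)\ge2^{-29}\rho\,\eps(\mu)^2$.
In this case we also have $e(\mu)\ge e(1)\ge2^{-15}/\rho$: either $e(1)=1/\rho$, or $\rho=T^2$ and \eqref{eq:lower} applies with $\nu=\mu=1$.
Averaging the two lower bounds proves (iii). \qed

\subsection{Properties of the penalty function}

Fix a problem in $\Cc(\mu)$. For $\rho\ge1$ put $\Gamma_\rho(x):=P_\rho(x)-F^\star+1/\rho$.

\begin{lemma}\label{le:pen}
Let $\rho\ge1$, $w=w_\rho(x)$ and $r=r(x,w)$.
\begin{itemize}
\item[(a)] The function $\varphi_\rho$ is convex, with gradient $\nabla h(x)+\rho K^\top r$. If $x'$ differs from $x$ in one block, then
$\varphi_\rho(x')\le\varphi_\rho(x)+\ip{\nabla\varphi_\rho(x),x'-x}+\rho\norm{x'-x}^2$.
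\item[(b)] We have $\Gamma_\rho(x^\star)\le1/\rho$ and
\[
\Gamma_\rho(x)\ge\Lc(x,w,y^\star)-F^\star+\frac\rho4\norm r^2\ge\frac\mu2\norm{x-x^\star}^2+\frac\rho4\norm r^2 .
\]
\item[(c)] If $\rho'\ge\rho$, then $\Gamma_{\rho'}(x)/\rho'\le2\,\Gamma_\rho(x)/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The minimum in \eqref{eq:pen} is a finite convex function of $x$, by partial minimization.
Keeping $w$ fixed bounds it above by a quadratic that touches it at $x$.
Hence it is differentiable, with gradient $\rho K^\top r$.
The same quadratic and Assumption~\ref{as:A} give the block inequality with coefficient $(1+\rho)/2\le\rho$.

(b) Using $w^\star$ in \eqref{eq:pen} gives $P_\rho(x^\star)\le F^\star$. Next,
\[
\Gamma_\rho(x)=\Lc(x,w,y^\star)-F^\star-\ip{y^\star,r}+\frac\rho2\norm r^2+\frac1\rho,
\]
and $\ip{y^\star,r}\le\norm r\le\frac\rho4\norm r^2+\frac1\rho$.
Finally, $\Lc(\cdot,\cdot,y^\star)$ is a $\mu$-strongly convex function of $x$ plus a function of $w$, and it is minimized at $(x^\star,w^\star)$.

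(c) Keeping $w$ fixed and using (b), we get
$\Gamma_{\rho'}(x)\le\Gamma_\rho(x)+\frac{\rho'-\rho}2\norm r^2\le(2\rho'/\rho-1)\Gamma_\rho(x)$.
\end{proof}

\subsection{Key estimate for one stage}

Put $a_0:=1-1/n$ and $a_l:=(n\tau_{l-1})^{-2}$ for $l\ge1$.
The recursion for $\tau_l$ gives $(1-\tau_l)a_{l+1}=a_l$ and $\frac12\le\tau_l^{-1}-\tau_{l-1}^{-1}\le1$.
Hence $a_l$ is increasing and
\begin{equation}\label{eq:al}
\Big(\frac l{2n}\Big)^2\le a_l\le\Big(1+\frac ln\Big)^2 .
\end{equation}
The next lemma is the estimate of \cite{FR}. We include the proof because we compare with points that need not minimize $P_\rho$.

\begin{lemma}\label{le:stage}
Consider one stage, with penalty $\rho\ge1$ and a fixed start $x^0\in\dom f$.
Each $x^l$ is a convex combination of $z^0,\dots,z^l$ with deterministic weights. For every $u\in\dom f$ and $l\ge1$,
\begin{equation}\label{eq:stage}
\E\big[a_l(P_\rho(x^l)-P_\rho(u))+\rho\norm{z^l-u}^2\big]\le a_0(P_\rho(x^0)-P_\rho(u))+\rho\norm{x^0-u}^2 .
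\end{equation}
\end{lemma}

\begin{proof}
We have $x^{l+1}=(1-\tau_l)x^l+(1-n)\tau_lz^l+n\tau_lz^{l+1}$.
The weight of $z^l$ in $x^l$ is at least $n\tau_l$, so its weight in $x^{l+1}$ is at least $\tau_l(1-n\tau_l)\ge0$.
This proves the first claim by induction.
Let $\bar f^l$ be the same convex combination of $f(z^0),\dots,f(z^l)$, so that $\bar f^l\ge f(x^l)$.

Write $\tau=\tau_l$ and $\varphi=\varphi_\rho$. Let $\bar z$ be the result of applying Step~2 to every block, and let $\E_l$ average over the index drawn at step $l$.
Separability of $f$ and Lemma~\ref{le:pen}(a) give
\begin{align*}
\E_l\bar f^{l+1}&=(1-\tau)\bar f^l+\tau f(\bar z),\\
\E_l\varphi(x^{l+1})&\le\varphi(\hat x)+\tau\ip{\nabla\varphi(\hat x),\bar z-z^l}+n\rho\tau^2\norm{\bar z-z^l}^2 .
\end{align*}
Optimality of $\bar z$ and convexity of $\varphi$ give, respectively,
\begin{align*}
f(\bar z)+\ip{\nabla\varphi(\hat x),\bar z-u}+n\rho\tau\norm{\bar z-z^l}^2&\le f(u)+n\rho\tau\big(\norm{z^l-u}^2-\norm{\bar z-u}^2\big),\\
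\varphi(\hat x)+\tau\ip{\nabla\varphi(\hat x),u-z^l}&\le(1-\tau)\varphi(x^l)+\tau\varphi(u).
\end{align*}
Also $\norm{z^l-u}^2-\norm{\bar z-u}^2=n\big(\norm{z^l-u}^2-\E_l\norm{z^{l+1}-u}^2\big)$.
With $W_l:=\bar f^l+\varphi(x^l)-P_\rho(u)$, these relations combine to
\[
\E_lW_{l+1}\le(1-\tau)W_l+n^2\tau^2\rho\big(\norm{z^l-u}^2-\E_l\norm{z^{l+1}-u}^2\big).
\]
Multiply by $a_{l+1}=(n\tau)^{-2}$ and telescope.
Then use $W_l\ge P_\rho(x^l)-P_\rho(u)$, which holds with equality at $l=0$.
\end{proof}

\subsection{Passing from stage to stage}

Put $A_j:=a_{m_j}$ and $d_j:=T_j^2/\rho_j^2$.
The schedule has $T\le\rho_0<2T$ and $J\le\log_2T$. Hence $d_j\le1$ and $d_0>1/4$.
For $T\ge2^{16}$ we also have $T_j\ge T/(1+\frac12\log_2T)^2\ge2\sqrt T$.
By \eqref{eq:al},
\begin{equation}\label{eq:Aj}
\frac{T_j^2}{256}\le A_j\le T_j^2,\qquad \frac2{A_j}\le\frac{128}T\le\frac1{16},\qquad \sum_{j=0}^J\frac2{A_j}\le1 .
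\end{equation}
Directly from the definition of $T_j$,
\begin{equation}\label{eq:slow}
T_i^2\le(1+|i-j|)^4\,T_j^2\qquad(0\le i,j\le J).
\end{equation}
We track the quantity
\[
V_j:=\E\Big[\norm{\bar x^j-x^\star}^2+\frac{\Gamma_{\rho_j}(\bar x^j)}{\rho_j}\Big]+\frac{A_j}{\rho_j^2}.
\]
Apply \eqref{eq:stage} with $u=x^\star$, conditionally on $\bar x^j$.
Since $\Gamma_{\rho_j}\ge0$ and $\Gamma_{\rho_j}(x^\star)\le1/\rho_j$, the iterates of stage $j$ satisfy
\[
\E\big[a_l\Gamma_{\rho_j}(x^l)+\rho_j\norm{z^l-x^\star}^2\big]\le\rho_jV_j\qquad(0\le l\le m_j).
\]
The convex-combination property in Lemma~\ref{le:stage}, together with Lemma~\ref{le:pen}(b), now yields
\begin{equation}\label{eq:end}
\E\,\Gamma_{\rho_j}(\bar x^{j+1})\le\frac{\rho_jV_j}{A_j},\qquad
\E\norm{\bar x^{j+1}-x^\star}^2\le\min\Big\{1,\frac{2\rho_j}{\mu A_j}\Big\}V_j ,
\end{equation}
where the minimum is $1$ if $\mu=0$. By Lemma~\ref{le:pen}(c),
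\begin{equation}\label{eq:rec}
V_{j+1}\le\Big(\min\Big\{1,\frac{2\rho_j}{\mu A_j}\Big\}+\frac2{A_j}\Big)V_j+d_{j+1}.
\end{equation}
The same lemma and $\Gamma_1(0)\le2$ give $V_0\le6\le24d_0$.

\begin{lemma}\label{le:star}
There is an index $j_*$ such that $V_j\le Cd_{j_*}$ for all $j\ge j_*$.
If $\mu>0$, then either $j_*=J$, or
\begin{equation}\label{eq:star}
d_{j_*}\le\frac{C\ell^4}{\mu^2T^2}\qquad\text{and}\qquad\frac1{\rho_{j_*}}\le\frac{C\ell^4}{\mu T^2}.
\end{equation}
\end{lemma}

\begin{proof}
Call $j$ \emph{admissible} if $\rho_j\le2^{-19}\mu T_j^2$.
Let $j_*$ be the largest admissible index, or $0$ if there is none.

Suppose that $j_*$ is admissible, and let $i=j_*-l$ with $l\ge0$.
Since $2^{-l}(1+l)^4\le64$, \eqref{eq:Aj} and \eqref{eq:slow} give
\[
\frac{2\rho_i}{\mu A_i}\le512\cdot2^{-l}(1+l)^4\cdot2^{-19}\le\frac1{16}.
\]
So \eqref{eq:rec} gives $V_{i+1}\le V_i/8+d_{i+1}$ for $i<j_*$.
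As $d_{j_*-l}\le4^l(1+l)^4d_{j_*}$, we obtain
\[
V_{j_*}\le24\sum_{l=0}^{j_*}8^{-l}d_{j_*-l}\le24\,d_{j_*}\sum_{l\ge0}2^{-l}(1+l)^4\le Cd_{j_*}.
\]
If no index is admissible, the same conclusion follows from $V_0\le24d_0$.

For the later stages, bound the minimum in \eqref{eq:rec} by $1$.
By \eqref{eq:Aj}, $\prod_j(1+2/A_j)\le3$. By \eqref{eq:slow}, $d_{j_*+l}\le4^{-l}(1+l)^4d_{j_*}$.
Hence $V_j\le3\big(V_{j_*}+\sum_{i>j_*}d_i\big)\le Cd_{j_*}$ for $j\ge j_*$.

Finally, let $\mu>0$ and $t:=J-j_*\ge1$. The index $j_*+1$ is not admissible, so \eqref{eq:slow} gives
\[
2^{-t}\rho=\rho_{j_*}\ge2^{-24}\mu T_{j_*}^2,\qquad\text{while}\qquad T_{j_*}\ge\frac T{(1+t)^2}.
\]
It follows that $2^t(1+t)^{-4}\le2^{24}\rho/(\mu T^2)$, and thus $1+t\le C\ell$.
Therefore $T_{j_*}^2\ge T^2/(C\ell^4)$.
Together with $\rho_{j_*}\ge2^{-24}\mu T_{j_*}^2$, this proves \eqref{eq:star}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper} and Corollary~\ref{co:exp}}

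Recall that $d_{j_*}\le1$ and $d_J=T^2/\rho^2$. Lemma~\ref{le:star} therefore gives
\[
V_J\le CT^2\big(\rho^{-2}+\tilde\eps(\mu)^2\big).
\]
Since $T_J=T$, \eqref{eq:Aj} and \eqref{eq:end} imply that the output satisfies
\[
\E\,\Gamma_\rho(x)\le C\big(1/\rho+\rho\,\tilde\eps(\mu)^2\big),\qquad \E\norm{x-x^\star}^2\le V_J .
\]
Lemma~\ref{le:pen}(b) gives $\E\norm r^2\le4\,\E\Gamma_\rho(x)/\rho$, which proves \eqref{eq:up2}.
It also bounds the Lagrangian gap by $\Gamma_\rho(x)$.
Moreover $-\norm r\le F(x,w)-F^\star\le\Gamma_\rho(x)$.
Since $2\tilde\eps(\mu)\le1/\rho+\rho\,\tilde\eps(\mu)^2$, this proves \eqref{eq:up1}.

The lower bound in Corollary~\ref{co:exp} is \eqref{eq:lower} with $\nu=0$.
For $\rho=T^s$, the right side of \eqref{eq:up1} is at most $2CT^{s-2}$ when $\mu=0$.
When $\mu>0$ it is at most
\[
C\big(T^{-s}+T^{s-4}\mu^{-2}\log^4(2+1/\mu)\big),
\]
and $T^{s-4}\le T^{-s}$. This gives the remaining claims. \qed

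\subsection{Proof of Theorem~\ref{th:comp} and Corollary~\ref{co:clip}}

The Lipschitz property of $g$ gives $P_{\rho_j}\le\Psi\le P_{\rho_j}+M_g^2/(2\rho_j)$.
Taking $u=x^0$ in \eqref{eq:stage} shows that a stage does not increase its own penalty function in expectation. Hence
\[
\E\Psi(\bar x^{j+1})\le\E P_{\rho_j}(\bar x^{j+1})+\frac{M_g^2}{2\rho_j}\le\E\Psi(\bar x^j)+\frac{M_g^2}{2\rho_j}.
\]
Use the first inequality at $j=j_*$ and both inequalities at all later stages. The penalties double, so
\[
\E\Psi(x)-F^\star\le\E\,\Gamma_{\rho_{j_*}}(\bar x^{j_*+1})+\frac{M_g^2}{\rho_{j_*}}\le\frac{C(1+M_g^2)}{\rho_{j_*}} ,
\]
where the last step uses \eqref{eq:Aj}, \eqref{eq:end} and $V_{j_*}\le Cd_{j_*}$.
We always have $\rho_{j_*}\ge T$.
If $\mu>0$, then either $\rho_{j_*}=T^2$, or \eqref{eq:star} holds with $\ell=\log(2+1/\mu)$.
This proves Theorem~\ref{th:comp}.

The clipped method is Algorithm A applied to the auxiliary problem with $B=-I$ and $g=2\norm{\cdot}$.
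That problem has the saddle point $(x^\star,0,y^\star)$, the same optimal value, and no larger $P_1(0)$. So it lies in $\Cc(\mu)$.
Its objective is $\Psi(x)=F(x)+2\norm{Kx-b}$.
Because $F(x)-F^\star\ge-\norm{Kx-b}$, both $|F(x)-F^\star|$ and $\norm{Kx-b}$ are at most $\Psi(x)-F^\star$.
Theorem~\ref{th:comp} now gives Corollary~\ref{co:clip}. \qed

\section{Conclusions}

The two parameter rules of \cite{TL} sit at the two ends of a frontier for prescheduled methods.
On the normalized classes, the convex and strongly convex exponents sum to at most two, and every split $(2-s,s)$ with $s\in[1,2]$ is attained without knowing the modulus.
The obstruction comes from hard constraints. A Lipschitz coupling term removes it, and so does clipping at a known multiplier bound.
Two questions remain open.
We do not know whether the factor $\ell^4$ between Corollary~\ref{co:lower}(iii) and Theorem~\ref{th:upper} is needed for intermediate moduli.
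We have also not determined the corresponding frontier for the dual objective residual.

\end{document}
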